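\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pconv}{\stackrel{\mathrm{P}}{\longrightarrow}}

\title{Long Memory of Max-Stable Time Series under Strong Mixing:\\ A Phase Transition at a Logarithmic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a stationary max-stable time series has to mix in order to rule out long memory in the sense of a conservative flow. If the strong mixing coefficients satisfy $\sum_n \alpha(n)/n<\infty$, the series is a mixed moving maximum, and empirical tail dependence coefficients are consistent at every intermediate threshold. This condition is sharp: for every regular rate that violates it, there is a purely conservative series that is even $\rho$-mixing at that rate. We also construct a purely conservative series that is absolutely regular. It disproves a conjecture of Dombry and Kabluchko, according to which strong $\beta$-mixing characterizes dissipative max-stable processes. All three theorems hold for symmetric stable time series as well.
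\end{abstract}

\section{Introduction}

Inference on the extremes of a stationary time series $X=(X_t)_{t\in\ZZ}$ rests on the few observations above a high threshold $u$. Write $p(u)=\PP(X_0>u)$. The clustering of these observations is described by the tail dependence coefficients
\[
\chi_T=\lim_{u\to\infty}\frac{\PP(X_t>u\text{ for all }t\in T)}{p(u)},\qquad 0\in T\subset\ZZ\text{ finite},
\]
and we abbreviate $\chi_t=\chi_{\{0,t\}}$. Their empirical versions are
\begin{equation}\label{eq:est}
\widehat\chi_{T,n}=\frac{\frac1n\sum_{t=1}^n\one\{\min_{s\in T}X_{t+s}>u_n\}}{\widehat p_n(u_n)},
\qquad
\widehat p_n(u_n)=\frac1n\sum_{t=1}^n\one\{X_t>u_n\},
\end{equation}
where the thresholds are \emph{intermediate}, i.e.\ $u_n\to\infty$ and $np(u_n)\to\infty$.

Whether such estimators work depends on the memory of $X$. The customary way to limit the memory is to prescribe a rate for the strong mixing coefficients $\alpha(n)$, as in \cite{DM}. For max-stable series, Oesting and Rapp \cite{OR} replaced this assumption by $\sum_t\chi_t<\infty$ and proved that \eqref{eq:est} is still asymptotically normal. By \cite{MORS}, their condition means short range dependence (SRD) in the sense of \cite{KS}. They point out that the usual mixing assumptions imply it. This leads to the question that we study here: how much long memory can a strongly mixing max-stable series have?

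The basic structural boundary between short and long memory comes from ergodic theory. A stationary max-stable series is the maximum of two independent parts. The \emph{dissipative} part is a mixed moving maximum, that is, a superposition of storms that die out. In the \emph{conservative} part, every storm returns infinitely often. See \cite{Ro} for stable and \cite{Ka,WS,DK17} for max-stable processes. Samorodnitsky \cite{Sa} showed that partial maxima grow at a strictly smaller rate in the conservative case, and proposed this phase transition as the boundary of long memory. It also matters for \eqref{eq:est}. A conservative series is not SRD, and there are intermediate thresholds that, with probability tending to one, it does not exceed at all.

Little is known about the relation of this boundary to strong mixing. Mixing in the weaker sense of ergodic theory is equivalent to $\chi_t\to0$ \cite{St,KSch}, and it is compatible with conservativity \cite{RS}. The bound of Dombry and Eyi-Minko \cite{DE} gives absolute regularity if $\sum_t t\chi_t<\infty$, which only covers SRD series. Conversely, $\sum_n\alpha(n)<\infty$ implies SRD \cite{KS} and hence dissipativity. Dombry and Kabluchko \cite[Section 3]{DK18} proved that dissipative processes are strongly $\beta$-mixing in the sense of \eqref{eq:DK} below, and conjectured that no other stationary max-stable process is. We are not aware of any earlier example of a strongly mixing max-stable or non-Gaussian stable series with a conservative part.

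Our main result locates the transition exactly. By Theorem~\ref{thm:diss}, the condition
\begin{equation}\label{eq:main}
\sum_{n=1}^\infty\frac{\alpha(n)}{n}<\infty
\end{equation}
forces a max-stable series to be a mixed moving maximum. By Theorem~\ref{thm:sharp}, no slower regular rate does so, even if it is imposed on the larger coefficients $\rho(n)$. For instance, $\alpha(n)=O((\log n)^{-1-\varepsilon})$ excludes any conservative part, whereas purely conservative series with $\rho(n)=O(1/\log n)$ exist.

Furthermore, the conjecture of \cite{DK18} is false. Theorem~\ref{thm:beta} provides a purely conservative series that is strongly $\beta$-mixing in their sense and also absolutely regular in the classical sense. Its entire past and its entire distant future are nearly independent in total variation, although its storms never die out.

The paper is organized as follows. Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:counts} studies the Laplace transform of exceedance counts and its consequences for \eqref{eq:est}. Section~\ref{sec:phase} proves the phase transition at \eqref{eq:main}. Section~\ref{sec:beta} treats absolute regularity, and shows in passing that SRD does not imply strong mixing. Section~\ref{sec:stable} transfers the three theorems to symmetric stable series. The construction behind Theorem~\ref{thm:beta} is carried out in Appendix~\ref{app}.

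\section{Max-Stable Time Series}\label{sec:prelim}

Let $X$ be a stationary max-stable time series. Our statements are invariant under strictly increasing transformations of the margins, so we assume $\PP(X_0\le u)=e^{-1/u}$. The spectral representation of \cite{dH} can be written as
\[
X_t=\max_{\phi\in\Phi}\phi_t,\qquad t\in\ZZ,
\]
where $\Phi$ is a Poisson process on $[0,\infty)^\ZZ\setminus\{0\}$. We call its points \emph{storms}. Its intensity $\mu$, the exponent measure, is $\sigma$-finite, shift invariant and homogeneous of order $-1$.

Let $\nu$ be the image of $\mu$ under $\phi\mapsto A=\{t:\phi_t>1\}$, restricted to non-empty sets. By homogeneity, the non-empty sets $\{t:\phi_t>u\}$, $\phi\in\Phi$, form a Poisson process with intensity $\nu/u$. We have $\nu(0\in A)=1$ and $\chi_T=\nu(T\subset A)$. The extremal coefficients $\theta_T=\nu(A\cap T\neq\emptyset)$ satisfy $\PP(\max_{t\in T}X_t\le u)=\exp(-\theta_T/u)$. Time intervals are always understood as subsets of $\ZZ$, and $C$ denotes constants that may change from line to line.

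\begin{definition}\label{def:flow}
The series $X$ is \emph{dissipative} if $\phi_t\to0$ as $|t|\to\infty$ for $\mu$-almost every $\phi$. It is \emph{(purely) conservative} if this convergence holds only on a $\mu$-null set.
\end{definition}

By \cite{DK17}, this agrees with the definition through the Hopf decomposition of the underlying flow. The dissipative series are exactly the mixed moving maxima \cite{WS,DK17}. Put
\[
w=\nu(0\in A,\ |A|<\infty)\in[0,1].
\]
By shift invariance and homogeneity, $X$ is dissipative if and only if $w=1$. Since $\sum_{t\in\ZZ}\chi_t=\int_{\{0\in A\}}|A|\dd\nu$, every SRD series is dissipative. Moreover, by \cite{Sa,DK17},
\begin{equation}\label{eq:cons}
X\text{ is conservative}\iff\theta_{[1,n]}=o(n).
\end{equation}

Next, we recall the mixing coefficients; see \cite{Br}. Let $\alpha(n)$ be the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over $E\in\sigma(X_t,t\le0)$ and $E'\in\sigma(X_t,t\ge n)$. Let $\rho(n)$ be the supremum of the correlations of square integrable variables that are measurable with respect to these two $\sigma$-fields. For $S,S'\subset\ZZ$, let $\beta(S,S')$ be the total variation distance $\sup_B|P(B)-Q(B)|$ between the joint law $P$ of $(X_t)_{t\in S}$ and $(X_t)_{t\in S'}$ and the product $Q$ of their laws. Put $\beta(n)=\beta((-\infty,0],[n,\infty))$.

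The series is called strongly mixing, $\rho$-mixing or absolutely regular if $\alpha(n)$, $\rho(n)$ or $\beta(n)$, respectively, tends to zero. One has $4\alpha(n)\le\rho(n)$ and $2\alpha(n)\le\beta(n)$. In \cite{DK18}, $X$ is called \emph{strongly $\beta$-mixing} if
\begin{equation}\label{eq:DK}
\lim_{r\to\infty}\beta\big(S,\{t:\operatorname{dist}(t,S)\ge r\}\big)=0\qquad\text{for every finite }S\subset\ZZ.
\end{equation}

Finally, we need the Fock space representation \cite[Theorem 18.6]{LP}. Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $m$. Write $D_zF(\Pi)=F(\Pi+\delta_z)-F(\Pi)$ and $\mathcal T_kF(z_1,\dots,z_k)=\EE D_{z_1}\cdots D_{z_k}F(\Pi)$. Then, for square integrable $F(\Pi)$ and $G(\Pi)$,
\begin{equation}\label{eq:fock}
\Cov(F(\Pi),G(\Pi))=\sum_{k=1}^\infty\frac1{k!}\langle\mathcal T_kF,\mathcal T_kG\rangle_{L^2(m^k)}.
\end{equation}

\section{Behavior of exceedance counts}\label{sec:counts}

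Let $I_t^u=\one\{X_t>u\}$, and let $N_t^u$ be the number of storms with $\phi_t>u$. The latter is Poisson distributed with mean $1/u$, and $I_t^u=\min(N_t^u,1)$. Hence
\begin{equation}\label{eq:approx}
\EE|I_t^u-N_t^u|\le Ku^{-1-\eta},\qquad u\ge1,
\end{equation}
with $K=\eta=1$. We keep the letters $K$ and $\eta$ because other values occur in Section~\ref{sec:stable}. For finite $B\subset\ZZ$ and $s>0$, the Laplace functional of a Poisson process gives
\begin{equation}\label{eq:laplace}
\EE\exp\Big(-s\sum_{t\in B}N_t^u\Big)=e^{-\psi_B(s)/u},\qquad
\psi_B(s):=\int\big(1-e^{-s|A\cap B|}\big)\,\nu(\mathrm dA).
\end{equation}
The function $B\mapsto\psi_B(s)$ is increasing, subadditive, shift invariant and at most $s|B|$. Our central quantity is
\[
h_n(s)=\frac{\psi_{[1,n]}(s)}{sn}\in[0,1].
\]
Roughly speaking, it is the proportion of exceedances that belong to storms with fewer than $1/s$ exceedances in the sample. Write $\ell(z)=(1-e^{-z})/z$, which decreases from $\ell(0+)=1$ to $\ell(\infty)=0$.

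\begin{lemma}\label{lem:h}
For all $s>0$, the following statements hold.
\begin{enumerate}[(a)]
\item $h_n(s)\ge1-s\sum_{t=0}^{n-1}\chi_t$.
\item $\limsup_{n\to\infty}h_n(s)\le w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $1-e^{-z}\ge z-z^2/2$ and $\int|A\cap[1,n]|^2\dd\nu\le2n\sum_{t=0}^{n-1}\chi_t$. For (b), we write
\begin{equation}\label{eq:palm}
h_n(s)=\frac1n\sum_{t=1}^n\int_{\{t\in A\}}\ell\big(s|A\cap[1,n]|\big)\dd\nu.
\end{equation}
For $r\in\NN$, this is at most $2r/n+\int_{\{0\in A\}}\ell(s|A\cap[-r,r]|)\dd\nu$. Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

The next proposition explains what Definition~\ref{def:flow} means for the estimator \eqref{eq:est}.

\begin{prop}\label{prop:est}
The series $X$ is dissipative if and only if $\widehat p_n(u_n)/p(u_n)\pconv1$ for every intermediate sequence. In that case, $\widehat\chi_{T,n}\pconv\chi_T$ for every $T$ and every intermediate sequence. If $X$ is conservative, then $\PP(\widehat p_n(u_n)=0)\to1$ for some intermediate sequence.
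\end{prop}

\begin{proof}
Let $X$ be dissipative, and let $N_{t,T}$ count the storms that exceed $u_n$ on all of $t+T$. It equals $\one\{\min_{s\in T}X_{t+s}>u_n\}$ unless at least two storms exceed $u_n$ somewhere on $t+T$. So the two variables differ by at most $|T|^2u_n^{-2}$ in $L^1$. For $z>0$ and $s_n=zu_n/n\to0$, the computations \eqref{eq:laplace} and \eqref{eq:palm}, applied to the sets $\{t:t+T\subset A\}$, give
\[
\int_{\{T\subset A\}}\ell(s_n|A|)\dd\nu\le-\frac1z\log\EE\exp\Big(-\frac{zu_n}{n}\sum_{t=1}^nN_{t,T}\Big)\le\chi_T.
\]
The left-hand side tends to $\chi_T$. Hence $u_n$ times the numerator in \eqref{eq:est} tends to $\chi_T$ in probability. The case $T=\{0\}$ covers the denominator, as $u_np(u_n)\to1$.

If $w<1$, Lemma~\ref{lem:h}(b) allows us to choose $s_n\to0$ so slowly that $u_n=ns_n\to\infty$ and $\limsup_nh_n(s_n)\le w$. By \eqref{eq:approx} and \eqref{eq:laplace}, $\liminf_n\EE\exp(-u_n\widehat p_n(u_n))\ge e^{-w}>e^{-1}$, so consistency fails. For the last claim, take $u_n=(n\theta_{[1,n]})^{1/2}$ and use \eqref{eq:cons}.
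\end{proof}

The set function $\psi$ does not depend on the threshold. We are therefore free to choose the threshold at which mixing is most informative about it. This is where max-stability is used.

\begin{prop}\label{prop:key}
Let $B,B'\subset\ZZ$ be finite with $\min B'-\max B\ge r\ge1$. If $u\ge\max(1,s|B|,s|B'|)$, then
\[
\psi_B(s)+\psi_{B'}(s)-\psi_{B\cup B'}(s)\le e^2u\big(\alpha(r)+4Ku^{-\eta}\big).
\]
\end{prop}

\begin{proof}
The variables $F=\exp(-s\sum_{t\in B}I_t^u)$ and $G=\exp(-s\sum_{t\in B'}I_t^u)$ take values in $[0,1]$. Thus
\[
\Cov(F,G)=\int_0^1\!\!\int_0^1\Cov(\one\{F>x\},\one\{G>y\})\dd x\dd y\le\alpha(r).
\]
By \eqref{eq:approx}, replacing $I_t^u$ by $N_t^u$ changes each of $F$ and $G$ by at most $Ku^{-\eta}$ in $L^1$. So it changes the covariance by at most $4Ku^{-\eta}$, and \eqref{eq:laplace} yields
\[
e^{-\psi_{B\cup B'}(s)/u}-e^{-(\psi_B(s)+\psi_{B'}(s))/u}\le\alpha(r)+4Ku^{-\eta}.
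\]
Both exponents lie in $[-2,0]$, and the mean value theorem completes the proof.
\end{proof}

\section{The Mixing Rate as Phase Transition}\label{sec:phase}

We now sum the bound of Proposition~\ref{prop:key} over dyadic scales. This is modelled on Ibragimov's doubling argument for variances under the condition $\sum_k\rho(2^k)<\infty$ \cite{Ib}. In our setting, the free choice of the threshold allows us to work with $\alpha$ in place of $\rho$.

\begin{thm}\label{thm:diss}
Let $X$ be a stationary max-stable time series with $\sum_{n\ge1}\alpha(n)/n<\infty$. Then $X$ is dissipative, i.e.\ a mixed moving maximum.
\end{thm}

\begin{proof}
As $\alpha$ is nonincreasing, the assumption implies $\alpha(n)\to0$ and $\sum_k\alpha(r_k)<\infty$, where $r_k=\lceil2^{k/2}\rceil$. Proposition~\ref{prop:key} with $B=\{0\}$, $B'=\{t\}$ and $s=1$ gives
\[
(1-e^{-1})^2\chi_t\le e^2u\big(\alpha(t)+4Ku^{-1-\eta}\big),\qquad u\ge1,
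\]
if we note in its proof that, for these singletons, $F$ and $G$ change by at most $Ku^{-1-\eta}$. Letting $t\to\infty$ and then $u\to\infty$, we obtain $\chi_t\to0$.

Fix $M\ge1$ and $k_0\ge2$, and put $s=M2^{-k_0}$. For $n=2^k$ with $k\ge k_0$, we apply Proposition~\ref{prop:key} to
\[
B=[1,n-r_k],\qquad B'=[n+1,2n],\qquad u=sn=M2^{k-k_0}.
\]
Here $\psi_B(s)\ge\psi_{[1,n]}(s)-sr_k$ and $\psi_{B\cup B'}(s)\le\psi_{[1,2n]}(s)$. Dividing by $2sn$, we get
\[
h_{2^k}(s)-h_{2^{k+1}}(s)\le\frac{r_k}{2^{k+1}}+\frac{e^2}{2}\alpha(r_k)+2e^2K\big(M2^{k-k_0}\big)^{-\eta}.
\]
Summing over $k\ge k_0$ and using both parts of Lemma~\ref{lem:h}, we find
\[
w\ge1-M2^{-k_0}\sum_{t=0}^{2^{k_0}-1}\chi_t-\sum_{k\ge k_0}\Big(\frac{r_k}{2^{k+1}}+\frac{e^2}{2}\alpha(r_k)\Big)-CM^{-\eta},
\]
where $C$ depends only on $K$ and $\eta$. The two middle terms vanish as $k_0\to\infty$. Then $M\to\infty$ gives $w=1$.
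\end{proof}

To show that the condition is sharp, we use the max-stable version of the null recurrent model of Rosi\'nski and Samorodnitsky \cite{RS}. Its $\rho$-mixing coefficients can be bounded by the norm of a Hankel matrix, much as for Gaussian sequences \cite{KR,HS}.

\begin{prop}\label{prop:renewal}
Let $(c_t)_{t\ge0}$ be positive, nonincreasing and log-convex, with $c_0=1$ and $\sum_tc_t=\infty$. Then there is a conservative stationary max-stable time series with $\chi_t=c_t$ for $t\ge0$ and
\[
\rho(n)\le\pi\sup_{t\ge n}tc_t,\qquad n\in\NN.
\]
\end{prop}

\begin{proof}
By Kaluza's theorem \cite{Kal}, $(c_t)$ is a renewal sequence. That is, there are $f_l\ge0$ with $\sum_{l\ge1}f_l\le1$ and $c_t=\sum_{l=1}^tf_lc_{t-l}$ for $t\ge1$. As $\sum_tc_t=\infty$, we have $\sum_lf_l=1$. Put $\bar f(i)=\sum_{l>i}f_l$.

Let $\nu$ be the stationary renewal measure. It is the shift invariant $\sigma$-finite measure on non-empty sets $A\subset\ZZ$ such that $\nu(t\in A)=1$ and, on $\{t\in A\}$, the gaps of $A$ on both sides of $t$ are independent with law $(f_l)$. Let $\Pi$ be a Poisson process of pairs $(y,A)$, $y>0$, with intensity $m=y^{-2}\mathrm dy\otimes\nu$, and set
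\[
X_t=\max\{y:(y,A)\in\Pi,\ t\in A\}.
\]
This series is stationary and max-stable with $\chi_t=c_t$. It is conservative because $\nu$-almost every $A$ is infinite. Fix $n$ and put $\varepsilon=\sup_{t\ge n}tc_t$. We may assume $\pi\varepsilon<1$.

\medskip\noindent\textbf{First step: a single storm.} Write $A_-=A\cap(-\infty,0]$ and $A_+=A\cap[n,\infty)$, and put $a=-\max A_-$ and $b=\min A_+-n$. Then $\nu(a=i)=\bar f(i)$ and $\nu(b=j)=\bar f(j)$ for $i,j\ge0$. Given $(a,b)$, the sets $A_-$ and $A_+$ are independent, and their laws depend only on $a$ and only on $b$, respectively.

Let $t=i+j+n$. On $\{a=i,b=j\}$, the set $A$ contains $-i$ and $-i+t$, and the gap following $-i$ is longer than $i$. Since $(c_t)$ is nonincreasing,
\[
\nu(a=i,b=j)\le c_t-\sum_{l=1}^if_lc_{t-l}\le c_t\bar f(i).
\]
Reversing time gives the bound $c_t\bar f(j)$. Hence
\[
\nu(a=i,b=j)\le\varepsilon\,\frac{\sqrt{\bar f(i)\bar f(j)}}{i+j+1}.
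\]
Let $g_-(A_-)$ and $g_+(A_+)$ belong to $L^2(\nu)$, and let $x_i$ and $x_j'$ be their $L^2$-norms on $\{a=i\}$ and $\{b=j\}$. The conditional mean of $|g_-|$ given $a=i$ is at most $x_i/\sqrt{\bar f(i)}$, and similarly for $g_+$. By Hilbert's inequality,
\begin{equation}\label{eq:hilbert}
\int|g_-g_+|\dd\nu\le\varepsilon\sum_{i,j\ge0}\frac{x_ix_j'}{i+j+1}\le\pi\varepsilon\,\|g_-\|_{L^2(\nu)}\|g_+\|_{L^2(\nu)}.
\end{equation}

\noindent\textbf{Second step: the Poisson process.} Let $H_\pm\subset L^2(m)$ be the closed subspaces of functions of $(y,A_\pm)$, and let $P_\pm$ be the orthogonal projections onto them. Apply \eqref{eq:hilbert} for fixed $y$, and then the Cauchy--Schwarz inequality in $y$. This gives $\|P_-P_+\|\le\pi\varepsilon$.

A square integrable function $F$ of $(X_t)_{t\le0}$ depends on the points of $\Pi$ only through $(y,A_-)$. So does $\mathcal T_kF$, in each of its arguments. The image of $m$ under $(y,A)\mapsto(y,A_-)$ is $\sigma$-finite, whence $\mathcal T_kF\in H_-^{\otimes k}$. In the same way, $\mathcal T_kG\in H_+^{\otimes k}$ for a square integrable function $G$ of $(X_t)_{t\ge n}$. Since $\|P_-^{\otimes k}P_+^{\otimes k}\|=\|P_-P_+\|^k\le\pi\varepsilon$, formula \eqref{eq:fock} yields
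\[
|\Cov(F,G)|\le\pi\varepsilon\sum_{k\ge1}\frac1{k!}\|\mathcal T_kF\|\,\|\mathcal T_kG\|\le\pi\varepsilon\sqrt{\Var F\,\Var G}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:sharp}
Let $q:\NN\to(0,\infty)$ be nonincreasing with $\inf_nq(2n)/q(n)>0$ and $\sum_nq(n)/n=\infty$. Then there is a conservative stationary max-stable time series with $4\alpha(n)\le\rho(n)\le q(n)$ for all $n\in\NN$.
\end{thm}

\begin{proof}
For $0<\delta\le1/(2q(1))$, put $c_0=1$ and
\[
c_t=\delta\sum_{k\ge0}q(2^k)\,2^{-k}e^{-t/2^k},\qquad t\ge1.
\]
The right-hand side is decreasing and log-convex in $t\ge0$, and it is at most $1$ for $t=0$. So $(c_t)_{t\ge0}$ is decreasing and log-convex. Moreover, $\sum_tc_t\ge\delta e^{-1}\sum_kq(2^k)=\infty$.

The assumptions on $q$ provide $C,d<\infty$ with $q(2^k)\le Cq(t)\max(1,z_k)^d$, where $z_k=t/2^k$. Therefore
\[
tc_t\le C\delta\,q(t)\sum_{k\ge0}z_k\max(1,z_k)^de^{-z_k},
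\]
and the last sum is bounded uniformly in $t$. For small $\delta$, we get $\pi tc_t\le q(t)$ for all $t\ge1$. Now apply Proposition~\ref{prop:renewal}.
\end{proof}

\begin{rem}
Let $q$ be positive and nonincreasing with $\inf_nq(2n)/q(n)>0$, and consider all stationary max-stable series with $\alpha(n)\le q(n)$. By Proposition~\ref{prop:est}, the two theorems give a dichotomy. If $\sum_nq(n)/n<\infty$, the estimator \eqref{eq:est} is consistent for each of these series and each intermediate sequence. Otherwise, there are such a series and an intermediate sequence for which its denominator is zero with probability tending to one.
\end{rem}

\section{Absolute regularity}\label{sec:beta}

In Proposition~\ref{prop:renewal}, a storm has exactly the same height at each return. This obstructs estimates in total variation, so the conjecture of \cite{DK18} calls for a different construction.

\begin{thm}\label{thm:beta}
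There are a conservative stationary max-stable time series $X$ and integers $D_i\uparrow\infty$ with $\log\log D_i=O(4^i)$ such that the joint law of
\begin{equation}\label{eq:blocks}
(X_t)_{t<-D_i},\qquad(X_t)_{0\le t\le D_i},\qquad(X_t)_{t>2D_i}
\end{equation}
is within total variation distance $O(2^{-i})$ of the product of the three marginal laws. In particular, $X$ is strongly $\beta$-mixing in the sense of \eqref{eq:DK}, and it is absolutely regular with
\[
\beta(n)=O\big((\log\log n)^{-1/2}\big).
\]
\end{thm}

\begin{proof}
The first statement is proved in Appendix~\ref{app}. A finite set $S$ can be shifted into $[0,D_i]$ for all large $i$. The points at distance more than $2D_i$ from it then lie in the two outer blocks, which gives \eqref{eq:DK}. For $3D_i+2\le n<3D_{i+1}+2$, we have $\beta(n)=O(2^{-i})$ and $\log\log n=O(4^i)$.
\end{proof}

\begin{rem}
\begin{enumerate}[(a)]
\item The idea is to glue storms together in pairs, again and again, at a random lag with law $g$. Each round multiplies the number of storms by a fixed factor smaller than one. The unpaired storms hide the pairs that link past and future, up to an error of order $(\sum_LLg(L)^2\log L)^{1/2}$. For a probability law $g$, this error can be made arbitrarily small precisely because $\sum_L1/(L\log L)$ diverges.
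\item We do not know the exact boundary in terms of $\beta(n)$. By Theorems~\ref{thm:diss} and~\ref{thm:beta}, it lies between the rates $(\log n)^{-1-\varepsilon}$ and $(\log\log n)^{-1/2}$.
\end{enumerate}
\end{rem}

We have seen that mixing does not imply short memory. The reverse implication fails as well, just beyond the condition $\sum_tt\chi_t<\infty$ of \cite{DE}. In particular, the central limit theorem of \cite{OR} applies to series that are not strongly mixing at any rate.

\begin{prop}\label{prop:nonmix}
There is a stationary max-stable time series with $\chi_t=O(t^{-2})$ that is not strongly mixing.
\end{prop}

\begin{proof}
Let $k\ge2$, $s\in\ZZ$, $2^k\le L<2^{k+1}$ and $y>0$. The corresponding storm of type $k$ equals $y$ at $s$ and $s+L$, equals $(1-2^{-k})y$ at $s+1$ and $s+L+1$, and vanishes elsewhere. Give it the intensity $\zeta4^{-k}y^{-2}\dd y$, where $\zeta>0$ is chosen such that the margins are unit Fr\'echet. For $t\ge2$, only lags with $|L-t|\le1$ contribute to $\chi_t$. So $\chi_t=O(t^{-2})$.

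For $B\subset\ZZ$, let $E_k(B)$ be the event that $X_t>v$ and $X_{t+1}=(1-2^{-k})X_t$ for some $t\in B$. Almost surely, this requires a storm of type $k$ with $y>v$ and with $s\in B$ or $s+L\in B$. For $B=[1,2^{k-1}]$ and $B'=(2^k,3\cdot2^k]$, we thus get $\PP(E_k(B))\le\zeta/v$ and $\PP(E_k(B'))\le4\zeta/v$.

Both events occur if there is exactly one storm of type $k$ with $y>v$ and $s\in B$, and all other storms stay below $v/2$ at its four sites. Hence
\[
\alpha(2^{k-1})\ge\frac{\zeta}{2v}e^{-\zeta/(2v)}\Big(1-\frac8v\Big)-\frac{4\zeta^2}{v^2}.
\]
The right-hand side does not depend on $k$ and is positive for large $v$.
\end{proof}

\section{Symmetric Stable Time Series}\label{sec:stable}

Let $Y$ be a non-zero stationary symmetric $\gamma$-stable time series, $0<\gamma<2$. After rescaling, its L\'evy measure $\mu$ on $\RR^\ZZ\setminus\{0\}$ satisfies $\mu(|\phi_0|>v)=v^{-\gamma}$. For a Poisson process $\Phi$ with intensity $\mu$, we can write
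\[
Y_t=\lim_{\varepsilon\downarrow0}\sum_{\phi\in\Phi}\phi_t\one\{|\phi_t|>\varepsilon\}.
\]
The series $Y$ is generated by a dissipative or a conservative flow if and only if the max-stable series $X_t=\max_{\phi\in\Phi}|\phi_t|^\gamma$ is dissipative or conservative, respectively. The dissipative stable series are the mixed moving averages \cite{Ro,Ka}.

\begin{thm}\label{thm:stable}
For each $\gamma\in(0,2)$, Theorems~\ref{thm:diss}, \ref{thm:sharp} and~\ref{thm:beta} hold for symmetric $\gamma$-stable time series. In particular, every such series with $\sum_n\alpha(n)/n<\infty$ is a mixed moving average, and this condition is sharp.
\end{thm}

\begin{proof}
Define $N_t^u$, $\psi$ and $w$ through the series $X$ above, but put $I_t^u=\one\{|Y_t|>v\}$ with $v=u^{1/\gamma}$. The proofs of Proposition~\ref{prop:key} and Theorem~\ref{thm:diss} use only two properties of $I_t^u$: it is a function of the observation at time $t$, and it satisfies \eqref{eq:approx}. It therefore suffices to check \eqref{eq:approx} for large $u$.

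Let $R$ be the sum of the jumps $\phi_t$ with $|\phi_t|\le v^{3/4}$. The variable $R/v^{3/4}$ is symmetric and infinitely divisible, its jumps are bounded by $1$, and its variance is bounded in $v\ge1$. Hence $\EE\exp(|R|/v^{3/4})\le C$. We have $I_t^u=N_t^u$ outside the following three events:
\begin{enumerate}[(i)]
\item $|R|>v^{7/8}$, which has probability at most $C\exp(-v^{1/8})$;
\item two jumps have modulus above $v^{3/4}$, which has probability at most $u^{-3/2}$;
\item some jump has modulus within $v^{7/8}$ of $v$, which has probability $O(u^{-1}v^{-1/8})$.
\end{enumerate}
As $|I_t^u-N_t^u|\le\one\{I_t^u\ne N_t^u\}+(N_t^u-1)_+$, we obtain \eqref{eq:approx} with $\eta=1/16$.

For Theorem~\ref{thm:sharp}, attach independent symmetric signs to the points $(y,A)$ in Proposition~\ref{prop:renewal} and take $\phi_t=\pm y^{1/\gamma}\one\{t\in A\}$. The proof applies with the sign included in the variable $y$. The stable version of Theorem~\ref{thm:beta} is proved at the end of Appendix~\ref{app}.
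\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:beta}}\label{app}

We begin with a lemma which says that a Poisson process of pairs is hard to detect against a Poisson background.

\begin{lemma}\label{lem:pairs}
Let $\Pi$ be a Poisson process with finite intensity $\sigma$ on a space $Q$. Let $\varkappa$ be a finite measure on $Q^2$ with marginals $\varkappa_1,\varkappa_2$ and with density $k\in L^2(\sigma^2)$. Let $Z_1$ consist of both points of every pair of a Poisson process with intensity $\varkappa$, and let $Z_0$ be a Poisson process with intensity $\varkappa_1+\varkappa_2$. If both are independent of $\Pi$, then the total variation distance between $\Pi+Z_1$ and $\Pi+Z_0$ is at most $\|k\|_{L^2(\sigma^2)}$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, let $Z_\tau$ be the superposition of a Poisson process of pairs with intensity $\tau\varkappa$ and a Poisson process of single points with intensity $(1-\tau)(\varkappa_1+\varkappa_2)$, independent of each other and of $\Pi$. Let $F$ be measurable with values in $[0,1]$. All intensities are finite, so we may differentiate the Poisson series term by term; cf.\ \cite[Chapter 19]{LP}. This gives
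\[
\frac{\mathrm d}{\mathrm d\tau}\EE F(\Pi+Z_\tau)=\int\EE\,D_zD_{z'}F(\Pi+Z_\tau)\,k(z,z')\,\sigma(\mathrm dz)\,\sigma(\mathrm dz').
\]
We apply \eqref{eq:fock} to $\Pi$, conditionally on $Z_\tau$. It shows that the squared $L^2(\sigma^2)$-norm of $(z,z')\mapsto\EE[D_zD_{z'}F(\Pi+Z_\tau)\mid Z_\tau]$ is at most $2\Var(F(\Pi+Z_\tau)\mid Z_\tau)\le1/2$. By the Cauchy--Schwarz inequality, the derivative is at most $\|k\|_{L^2(\sigma^2)}$ in absolute value.
\end{proof}

\paragraph{The construction.}
We iterate a clustering operation. This is a classical way to obtain infinite clusters; cf.\ \cite{Kb}. Put $D_0=0$. For $j\ge1$, let $a_j=2D_{j-1}+4^j$, and let $b_j$ be the smallest integer such that
\[
H_j:=\sum_{L=a_j}^{b_j}\frac1{L\log L}\ge4^j.
\]
Set $D_j=D_{j-1}+b_j$, and define the probability law $g_j(L)=1/(H_jL\log L)$ on $[a_j,b_j]$. We have $\log\log b_j-\log\log a_j\le H_j\le4^j+1$ and $D_j\le a_{j+1}\le8b_j$. Hence $\log\log D_j=O(4^j)$.

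A \emph{particle} is a point $(t,x)\in\ZZ\times\RR$, with time $t$ and level $x$. Let $m$ be the product of counting measure and $e^{-x}\dd x$. Particles of generation $j\ge1$ independently produce children, which belong to generation $j-1$. The particle $(s,x)$ always has a first child at $(s,x)$. With probability $1/2$, it has a second child at $(s+L,x-V)$, where $L$ has law $g_j$ and $V$ is independent of $L$ and uniform on $(0,1)$. Parents with intensity $\lambda m$ have children with intensity $\omega\lambda m$, where $\omega=1+\frac12\EE e^{-V}>1$. Put $\lambda_j=\omega^{-j}$.

For $J\in\NN$, let generation $J$ be a Poisson process with intensity $\lambda_Jm$. Denote generation $j\le J$ by $\Xi^J_j$. It has intensity $\lambda_jm$. Define
\[
X^J_t=\max\{e^x:(t,x)\in\Xi^J_0\}.
\]
Consider a particle $(s,x)$ of generation $j$. It has at most $2^j$ descendants in generation $0$. Their levels are at most $x$, and their times lie in $[s,s+D_j]$. These times are distinct because $a_l>D_{l-1}$ for all $l$. Thus the families of the particles of generation $J$ are the storms of a mixed moving maximum $X^J$ with unit Fr\'echet margins.

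A family that reaches $[1,n]\times(0,\infty)$ in generation $0$ has a member of generation $j$ in $[1-D_j,n]\times(0,\infty)$. Hence the extremal coefficients of $X^J$ satisfy
\begin{equation}\label{eq:theta}
\theta_{[1,n]}\le\lambda_j(n+D_j),\qquad j\le J.
\end{equation}
The laws of the $X^J$ are tight on $(0,\infty)^\ZZ$. Let $X$ be a weak limit along a subsequence. It is stationary and max-stable with unit Fr\'echet margins, and it satisfies \eqref{eq:theta} for all $j$. As $\lambda_j\to0$, it is conservative by \eqref{eq:cons}.

\paragraph{Separating past and future.}
Fix $i\in\NN$ and a constant $\kappa\ge1$. The value $\kappa=1$ suffices for max-stable series. From now on, constants may depend on $\kappa$, but not on $i$, $j$ or $J$. To discard very low particles, we define
\[
E_j=\big\{(t,x):x>-\kappa\log(4^i+|t|+D_j)\big\}.
\]
Then $E_{j-1}\subset E_j$, and the parent of a particle of generation $j-1$ in $E_{j-1}$ lies in $E_j$. Let $\Psi_j$ be the random operation that replaces a configuration of generation $j$ by its children in $E_{j-1}$. It maps $\Xi^J_j\cap E_j$ to $\Xi^J_{j-1}\cap E_{j-1}$.

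Call a point process on $E_j$ \emph{$j$-split} if its restrictions to $\{t<-D_j\}$, $\{|t|\le D_j\}$ and $\{t>D_j\}$ are independent, and the middle one is a Poisson process with intensity $\lambda_jm$.

\begin{lemma}\label{lem:split}
If $j>i$ and $\Xi$ is $j$-split, then $\Psi_j(\Xi)$ is within total variation distance $C2^{-j}$ of a $(j-1)$-split process.
\end{lemma}

\begin{proof}
The set $Q=E_{j-1}\cap\{|t|\le D_j\}$ has finite $m$-measure. By the marking theorem, the offspring of the middle part of $\Xi$ falls into three independent classes.
\begin{enumerate}[(i)]
\item The children of parents in $Q$ that have no second child. They form a Poisson process $\Pi$ on $Q$ with intensity $\sigma=\lambda_jm/2$.
\item The \emph{bridges}. These are the pairs of a first child $(s,x)$ and its sibling $(t,y)$ such that both lie in $E_{j-1}$, $s\le D_{j-1}$ and $t\ge-D_{j-1}$.
\item All remaining offspring.
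\end{enumerate}
Since $0<t-s\le b_j$, both ends of a bridge lie in $Q$. On the part of $Q^2$ where $s\le D_{j-1}$ and $t\ge-D_{j-1}$, the bridges form a Poisson process with intensity
\[
\tfrac12\lambda_j\,g_j(t-s)\,e^{-x}\,\one\{0<x-y<1\}\dd x\dd y.
\]
For a given lag $L=t-s\ge a_j$, there are $L+2D_{j-1}+1\le2L$ possible values of $s$. They satisfy $4^i+|s|+D_{j-1}\le a_j+L\le L^2$. So every bridge has $x>-2\kappa\log L$.

We replace the bridges by a Poisson process of single points with the same mean measure, independent of everything else. The bridges with $x>2\log L$ have total intensity at most $\sum_Lg_j(L)/L\le4^{-j}$. Both they and their replacement are absent except with probability $3\cdot4^{-j}$. The intensity of the other bridges has density $k=2\lambda_j^{-1}g_j(L)e^y$ with respect to $\sigma^2$ on its support. Since $e^{y-x}\le1$ there,
\[
\|k\|^2_{L^2(\sigma^2)}\le\sum_{L=a_j}^{b_j}2L\,g_j(L)^2\,(2\kappa+2)\log L=\frac{4\kappa+4}{H_j}\le(4\kappa+4)4^{-j}.
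\]
By Lemma~\ref{lem:pairs}, the replacement changes the law of $\Psi_j(\Xi)$ by at most $C2^{-j}$.

It remains to show that the new process is $(j-1)$-split. The children of the left part of $\Xi$ have times below $-D_j+b_j=-D_{j-1}$. Those of the right part have times above $D_{j-1}$. Within $E_{j-1}$, the middle part now contributes three independent Poisson processes: one of single points, one of pairs contained in $\{t<-D_{j-1}\}$, and one of pairs contained in $\{t>D_{j-1}\}$. Hence the three restrictions are independent, and the middle one is a Poisson process. The replacement has not changed the mean measure, and every possible parent of a point in $E_{j-1}\cap\{|t|\le D_{j-1}\}$ lies in $E_j\cap\{|t|\le D_j\}$. So the middle intensity is $\omega\lambda_jm=\lambda_{j-1}m$.
\end{proof}

Let $J\ge i$. The Poisson process $\Xi^J_J\cap E_J$ is $J$-split, and the operations $\Psi_j$ do not increase total variation distances. Applying Lemma~\ref{lem:split} for $j=J,\dots,i+1$, we see that $\Xi^J_i\cap E_i$ is within distance $C2^{-i}$ of an $i$-split process.

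A particle of generation $0$ at time $t$ has its ancestor of generation $i$ at a time in $[t-D_i,t]$. So the particles in the three time ranges of \eqref{eq:blocks} descend from the left, the middle and the right part of generation $i$, respectively. Consequently, the three corresponding restrictions of $\Xi^J_0\cap E_0$ are jointly within distance $C2^{-i}$ of a product law.

The series $X^J$ agrees with the series of maxima computed from $\Xi^J_0\cap E_0$, except with probability at most
\begin{equation}\label{eq:floor}
\sum_{t\in\ZZ}\PP\big(X^J_t\le(4^i+|t|)^{-\kappa}\big)\le\sum_{t\in\ZZ}e^{-4^i-|t|}\le C2^{-i}.
\end{equation}
Thus the law of the three blocks \eqref{eq:blocks} of $X^J$ is within distance $C2^{-i}$ of a product law. It is then within $4C2^{-i}$ of the product of its own marginals. The total variation distance is jointly lower semicontinuous under weak convergence, so this bound passes to $X$. This proves Theorem~\ref{thm:beta}. \qed

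\paragraph{The stable case.}
Choose $\kappa\ge1$ with $\kappa(2/\gamma-1)\ge4$. Attach independent standard normal variables $G_{t,x}$ to the particles of generation $0$, and put
\[
Y^J_t=\sum_{x:\,(t,x)\in\Xi^J_0}G_{t,x}\,e^{x/\gamma}.
\]
This is a stationary symmetric $\gamma$-stable series. Its margins do not depend on $J$, because the levels at a fixed time form a Poisson process with intensity $e^{-x}\dd x$. Let $Y$ be a weak limit along a subsequence. It is again stationary and symmetric $\gamma$-stable.

With independent standard normal $G_l$, the argument for \eqref{eq:theta} shows that the L\'evy measure of $Y^J$ satisfies
\[
\mu\Big(\max_{1\le t\le n}|\phi_t|>1\Big)\le\lambda_j(n+D_j)\,\EE\max_{l\le2^j}|G_l|^\gamma\le C(j+1)\lambda_j(n+D_j),\qquad j\le J.
\]
The finite-dimensional L\'evy measures converge vaguely, so the bound passes to $Y$. Since $(j+1)\lambda_j\to0$, criterion \eqref{eq:cons} shows that $Y$ is conservative.

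Only \eqref{eq:floor} has to be replaced. Given $\Xi^J_0$, the variables $Y^J_t$ are independent and centered normal with variances $W_t=\sum_{x:(t,x)\in\Xi^J_0}e^{2x/\gamma}$. Let $W_t'\le W_t$ be the contribution of the particles in $E_0$. The total variation distance between $\mathcal N(0,W_t)$ and $\mathcal N(0,W_t')$ is at most $1-(W_t'/W_t)^{1/2}\le((W_t-W_t')/W_t)^{1/2}$. Moreover,
\[
\EE(W_t-W_t')\le C(4^i+|t|)^{-4}\qquad\text{and}\qquad\EE W_t^{-1}\le\EE(X^J_t)^{-2/\gamma}\le C.
\]
By the Cauchy--Schwarz inequality, discarding the particles outside $E_0$ changes the law of $Y^J$ by at most $C\sum_t(4^i+|t|)^{-2}\le C2^{-i}$. The rest of the argument is unchanged. This completes the proof of Theorem~\ref{thm:stable}. \qed

\end{document}
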